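\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Convex Maximization Problem: Counting the Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finch conjectured that a certain integer vertex of an $n$-dimensional
polyhedron maximizes the sum of the reciprocals of the coordinates. We ask how
many rivals this vertex has. The number of vertices is $2^{n-1}$ minus an
exponentially smaller term, which we determine asymptotically. Very few of
them are integer points: the logarithm of their number is asymptotic to
$\frac15(731/2184)^{1/5}n^{2/5}\ln n$. At almost every vertex the reciprocal
sum is close to $\ln(9/4)$.
\end{abstract}

\section{Problem}

Let $P$ consist of all $\xi=(x_1,\dots,x_n)\in\mathbb{R}^n$ such that
\[
x_1\geq 1\qquad\text{and}\qquad x_i\geq (j+1)(i-x_j)\quad\text{for }1\leq j\leq i\leq n .
\]
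Finch \cite{Finch} studied the maximum of $f(\xi)=\sum 1/x_i$ on this
polyhedron. He showed that the sequence of Levine and O'Sullivan \cite{LOS},
\[
a_1=1,\qquad a_i=\max_{j<i}\,(j+1)(i-a_j),
\]
gives a vertex $\alpha=(a_1,\dots,a_n)$, and he conjectured that $\alpha$ beats
all other vertices. How many others are there, and how many of them have
integer coordinates?

Let $V_n$ count the vertices of $P$, and let $W_n$ count those in
$\mathbb{Z}^n$. We prove that, as $n\to\infty$:

\begin{enumerate}
\item[(i)] $\displaystyle V_n=2^{n-1}-(C+o(1))\frac{\rho^{\,n}}{\sqrt n}$,
where $\rho\approx1.9125$ and $C\approx0.117$;

\item[(ii)] $\displaystyle \ln W_n\sim\frac15\left(\frac{731}{2184}\right)^{1/5}n^{2/5}\ln n$;

\item[(iii)] $f(\xi)=\ln(9/4)+o(1)$ at all but $o(V_n)$ vertices $\xi$.
\end{enumerate}

\noindent To define the constants, put $\omega(s)=1/(1+e^{\lambda(3\theta-s)})$,
where $(\lambda,\theta)\approx(0.936,0.366)$ is the unique solution with
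$\lambda>0$ of
\begin{equation}\label{saddle}
\int_0^1\omega(s)\,ds=\theta,\qquad \int_0^1 s\,\omega(s)\,ds=\tfrac32\theta^2 .
\end{equation}
With $\kappa_r=\int_0^1(s-3\theta)^r\omega(s)(1-\omega(s))\,ds$ and
$\Delta=\kappa_0\kappa_2-\kappa_1^2$, set
\[
\rho=1+e^{\lambda(1-3\theta)},\qquad
C=\frac{e^{\lambda(1-6\theta)}}{\lambda\rho^2\sqrt{2\pi(\kappa_2+3\lambda\Delta)}} .
\]

\noindent\textbf{Remark.} Finch's conjecture is neither used nor decided here.
The decimal values above play no part in the proofs.

\section{Solution}

Assume $n\geq2$. Each index has two roles in the plane. \emph{Point} $i$ is
$(i,x_i)$, and \emph{line} $j$ is the graph of
\[
\ell_j(t)=(j+1)(t-x_j)=(j+1)t-u_j,\qquad u_j=(j+1)x_j .
\]
The envelope $F=\max_j\ell_j$ is convex, with slopes at least $2$. The
constraints with $i=j$ give $x_j>j-1$, so $\ell_j(i)<0<x_i$ when $j>i$. Hence
$\xi\in P$ if and only if $x_1\geq1$ and $x_i\geq F(i)$ for all $i$.

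For $j\geq2$ put $d_j=x_j-x_{j-1}$ and $t_j=u_j-u_{j-1}=x_j+jd_j$. Then
\begin{equation}\label{cross}
\begin{gathered}
\ell_j(t)-\ell_{j-1}(t)=t-t_j,\qquad \ell_j(t_j)=j(j+1)d_j,\\
t_{j+1}-t_j=(j+2)d_{j+1}-jd_j .
\end{gathered}
\end{equation}

Let $\xi$ be a vertex. Call $(j,i)$ \emph{tight} if line $j$ passes through
point $i$; this forces $j\leq i$ and $i\geq2$. Let $L$ and $Q$ be the sets of
lines and points that occur in tight pairs. Every coordinate appears in some
constraint that holds with equality. So each $j\geq2$ lies in $L\cup Q$, and
$1\in L$ unless $x_1=1$.

For $j<j'$ the function $\ell_{j'}-\ell_j$ is strictly increasing. The tight
pairs therefore form a chain in the coordinatewise order. Each member of the
chain brings in a new line or a new point, so the bipartite graph $\Gamma$ of
tight pairs is a forest. Put $J=\max L$. Every point $i>J$ lies in $Q$, and
the chain ends at $(J,n)$.

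Let $\sigma=3/2^{2/3}\approx1.89$, $\gamma=2193/728$ and
$\Omega=(\gamma n^2/9)^{1/5}$. With $m=J-1$, let $E(n,J)$ be the number of
$m$-element subsets of $\{1,\dots,n-2\}$ whose sum is at least
$(3m^2+13m)/2+4-n$. We will show that:

\begin{enumerate}
\item[(a)] each value of $J$ with $3J>n+2$ occurs for exactly
$\binom{n-1}{J-1}-E(n,J)$ vertices;

\item[(b)] at most $\sigma^n n^{O(\sqrt n)}$ vertices have $3J\leq n+2$;

\item[(c)] the constants are well-defined, $\sigma<\rho<2$, and
$\sum_{J=1}^nE(n,J)\sim C\rho^n/\sqrt n$;

\item[(d)] $\ln W_n\leq(\frac15+o(1))\,\Omega\ln n$;

\item[(e)] $\ln W_n\geq(\frac15+o(1))\,\Omega\ln n$.
\end{enumerate}

\noindent For all $p,q\geq0$ we have
\begin{equation}\label{binom}
\binom{p+q}{p}\leq3^p(3/2)^q=\sigma^{p+q}\,2^{(2p-q)/3}.
\end{equation}
Thus $E(n,J)\leq\binom{n-1}{J-1}=O(\sigma^n)$ when $3J\leq n+2$, and (a)--(c)
imply (i). Since $\gamma/9=731/2184$, parts (d) and (e) imply (ii). We prove
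(iii) last.

\subsection{Proof of (a)}

\noindent\textbf{Lemma One.} Let $\xi\in\mathbb{R}^n$ and $2\leq j<J\leq n$.
Let $\ell(t)=s(t-y)$, where $s\geq2$ is an integer and $y\geq1$ if $s=2$.
Suppose that
\[
x_j\leq\ell(j),\qquad x_J\geq\ell(J),\qquad x_J\geq\ell_j(J),\qquad
\ell_J(n)\geq\ell_j(n).
\]
Then $3J\leq n+2$.

\medskip\noindent\textbf{Proof of Lemma One.} The first two hypotheses give
$x_J-x_j\geq s(J-j)$. The last gives
\[
n\geq\frac{u_J-u_j}{J-j}=x_J+(j+1)\frac{x_J-x_j}{J-j}\geq x_J+s(j+1).
\]
Put $z=J-x_j$, so that $x_J\geq(j+1)z$. We obtain
\[
n\geq x_j+s(J+1)\qquad\text{and}\qquad n\geq(j+1)(z+s).
\]
For $s\geq3$, use the first bound if $x_j>0$ and the second if $x_j\leq0$. For
$s=2$ and $z\leq4$, use the first. For $s=2$ and $z>4$, we have
$J=z+x_j\leq z+2j-2$, and the second bound gives $n-3J\geq(j-2)(z-4)\geq0$.
QED.

\medskip Consider a vertex with $3J>n+2$. No point $j<J$ lies in $Q$, as we
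see by taking $\ell$ to be a line through it. Hence $L$ is $\{1,\dots,J\}$ or
$\{2,\dots,J\}$, and $Q$ is $\{J,\dots,n\}$ or $\{J+1,\dots,n\}$. The chain of
tight pairs moves by steps $U$ (next line), $R$ (next point) and diagonal
steps (both). Each diagonal step starts a new component of $\Gamma$.

If $\Gamma$ has $c$ components, it has $|L|+|Q|-c$ edges. At least $n$
constraints hold with equality, so $c>1$ would require $c=2$, $x_1=1$,
$1\in L$ and $J\in Q$. In that case $x_J=2J-2$, so $u_1$ and $u_J$ are
integers. Lines $1$ and $J$ lie in different components, so $u_j$ is an
integer for every $j\in L$. But a diagonal step from $(j-1,i)$ to $(j,i+1)$
means that $i<t_j<i+1$, a contradiction.

The tight pairs thus form a path of steps $U$ and $R$ ending at $(J,n)$. There
are three types:
\[
\begin{array}{llll}
\text{type}&\text{start}&\text{extra equation}&\text{necessary conditions}\\ \hline
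\text{I}&(1,J)&\text{none}&x_1\geq1\\
\text{II}&(2,J)&x_1=1&x_J>\ell_1(J)\\
\text{III}&(1,J+1)&x_1=1&x_J>\ell_1(J),\quad x_n>\ell_{J+1}(n)
\end{array}
\]
In each type the equations have exactly one solution $\xi$. For type III this
is immediate. For the other types, let $\operatorname{inv}(w)$ count the pairs
in which an $R$ precedes a $U$ in the word $w$ of the path. A step $R$ on line
$j$ raises the height by $j+1$, so
$x_n=x_J+(J+1)(n-J)-\operatorname{inv}(w)$. Since $x_n=\ell_J(n)$,
\begin{equation}\label{inv}
(J+2)x_J=J(J+1)+\operatorname{inv}(w),
\end{equation}
and the other coordinates follow.

Conversely, take a path of one of these types, starting at $(k,i_0)$, whose
solution meets the listed conditions. We claim that $x_i>\ell_j(i)$ for every
pair $j\leq i$ off the path. Then $\xi$ is a vertex with precisely this path.

The step into line $j$ is taken at point $t_j$, so
$i_0\leq t_{k+1}\leq\dots\leq t_J\leq n$. By (\ref{cross}), the highest of the
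lines $k,\dots,J$ at an abscissa $i\geq i_0$ are exactly those paired with $i$
on the path, and line $k$ is the highest to the left of $i_0$. Also
$2\leq d_i\leq J+1$ for $i>i_0$. With the listed conditions, this settles all
pairs with $j\leq J\leq i$. Lemma One, for $\ell=\ell_1$ and $\ell=\ell_k$,
then settles those with $2\leq i<J$.

A line $j>J$ is steeper than all these increments $d_i$, so it need only be
tested at point $n$. We need $x_j>G(j)$, where $G(j)=n-x_n/(j+1)$. From
$x_J>J-1$ and $n+1<3J$ we get $x_n<2J(J+1)$, so $G(j+1)-G(j)<2$ for $j\geq J$.
Thus $x_j-G(j)$ increases strictly for $j\geq i_0$. It vanishes at $j=J$ in
types I and II, and it is positive at $j=J+1$ in type III. The claim follows.

It remains to count. Put $g(J)=J^2+J-4$. In type I we have $x_1=J-x_J/2$. By
(\ref{inv}), $x_1-1$ has the sign of $g(J)-\operatorname{inv}(w)$, so $w$ is
admissible exactly when $\operatorname{inv}(w)\leq g(J)$. Likewise, a word $v$
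is admissible in type II exactly when $\operatorname{inv}(Uv)>g(J)$.

For a word $v$ of type III, drop the equation $x_1=1$ and let $x_1$ increase.
Then $x_1,\dots,x_J$ increase and $x_{J+1},\dots,x_n$ decrease. The quantity
$x_J-\ell_1(J)$ increases, and vanishes at the type I solution for $Rv$. The
quantity $x_n-\ell_{J+1}(n)$ decreases, and vanishes at the type I solution
for $vU$. So $v$ is admissible exactly when $\operatorname{inv}(Rv)>g(J)$ and
$\operatorname{inv}(vU)<g(J+1)$.

Each of the $\binom{n-1}{J-1}$ words of length $n-1$ with $J-1$ letters $U$
therefore accounts for one vertex, except the words $Rv$ with
\[
\operatorname{inv}(Rv)>g(J)\qquad\text{and}\qquad\operatorname{inv}(vU)\geq g(J+1).
\]
The second inequality says $\operatorname{inv}(v)\geq J^2+4J-1-n$, and it
implies the first because $3J>n+2$. The positions of the $m=J-1$ letters $U$
in $v$ have sum $\operatorname{inv}(v)+m(m+1)/2$. Hence there are $E(n,J)$
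exceptions.

\subsection{Proof of (b)}

Let $3J\leq n+2$, so that $J<n$. We encode the vertex by a path and a small
amount of further data, and then count the paths.

Adapting a sequence from \cite{Finch}, put $\Phi(j)=(j+1)F(j)$ and
$c_j=\Phi(j+1)-\Phi(j)$. Then
\[
c_j-c_{j-1}=(j+2)\bigl(F(j+1)-F(j)\bigr)-j\bigl(F(j)-F(j-1)\bigr)\geq4 .
\]
Since $u_k\geq\Phi(k)$ for all $k$, with equality on $Q$,
\begin{equation}\label{top}
\ell_j=F\text{ on }[c_{j-1},c_j]\qquad\text{for }j\in Q .
\end{equation}
Let $j_0$ be the least line through point $J+1$. A line $j$ with $j_0<j<J$ can
meet the graph of $F$ only over $[J+1,n]$. Whether $j\in L$ or $j\in Q$, it
therefore passes through a point $i>J$. So the tight pairs with $i>J$ form a
path $\Pi$ from $(j_0,J+1)$ to $(J,n)$, made of steps $U$, $R$ and diagonal
steps.

\medskip\noindent\emph{The further data.} Call a component of $\Gamma$
\emph{early} if it contains a point $i\leq J+1$, and \emph{late} otherwise.
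The late components are the portions of $\Pi$ that follow its diagonal steps.
For each $i\in Q$ with $i\leq J+1$ take the least line through point $i$, and
let $\mathcal K$ be the set of these lines. We have
\begin{equation}\label{2n}
F(J+1)=\ell_{j_0}(J)+j_0+1\leq x_J+J+1\leq2n .
\end{equation}
A tight pair $(k,i)$ gives $F(i)>0$ and $F(i+1)\geq F(i)+k+1$. So the members
of $\mathcal K\setminus\{j_0\}$ have sum at most $2n$. Thus $|\mathcal K|$,
and with it the number $r$ of early components, is $O(\sqrt n)$.

Let $\tau_\nu$ be the height of the first point of component $\nu$. Its tight
pairs say precisely that $x_i-\tau_\nu$ (for its points) and $u_j+\tau_\nu$
(for its lines) are certain integers of size $O(n^2)$. Because $\xi$ is a
vertex, the $\tau_\nu$ are uniquely determined by the remaining equations.
These are $u_j=(j+1)x_j$ for $j\in L\cap Q$, together with $u_1=2$ if $1\in L$
and $x_1=1$.

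A point $j\in L\cap Q$ lies in an early component, and line $1$ lies in no
late one. So a late unknown occurs only in equations of the form
$\tau_\nu=\text{integer}-(j+1)\tau_{\nu'}$ with $\nu'$ early. It must occur at
least once, so
\begin{equation}\label{late}
\text{every late component contains a line $j$ with $j\in Q$.}
\end{equation}
Eliminating the late unknowns leaves a uniquely solvable system in the $r$
early ones. Each equation has at most two unknowns and integer coefficients of
size $O(n^3)$, and $r$ equations suffice. There are thus $n^{O(\sqrt n)}$
possibilities for the early unknowns. The same bound follows for these data:
the set $\mathcal K$, the functions $\ell_k$ for $k\in\mathcal K$, and the
first and last of the points $i\leq J+1$ on each such line.

The data and $\Pi$ determine $\xi$. Indeed, let
$F_0=\max_{k\in\mathcal K}\ell_k$. For $j\leq J+1$ we have $x_j\geq F_0(j)$,
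with equality if $j\in Q$. This gives $x_{J+1}$, and so the heights along the
first portion of $\Pi$. By (\ref{late}), a late $\tau_\nu$ is the largest
value for which all lines $j$ of its component satisfy $x_j\geq F_0(j)$. Now
all points $i>J$ are known. Every other point of $Q$ lies on a segment between
recorded points. Hence, for $j\leq J$, the coordinate $x_j$ is the least number
$\geq\max\{1,F_0(j)\}$ for which line $j$ passes on or below all the known
points.

\medskip\noindent\emph{The paths.} Say that a part of $\Pi$ has size $(p,q)$
if it advances by $p$ lines and $q$ points. Suppose first that $Q$ meets the
open interval $(j_0,J)$. Let $j_1$ and $j_2$ be its least and greatest members
there. By (\ref{top}), the pairs $(j_1,\lceil c_{j_1-1}\rceil)$ and
$(j_2,\lceil c_{j_2-1}\rceil)$ lie on $\Pi$. Cut $\Pi$ at these pairs.

\begin{itemize}
\item The first part has $q\geq2p-2\sqrt n$. Indeed,
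$c_{j_1-1}\geq x_{j_1}+2j_1$, and (\ref{2n}) gives
$x_{j_1}\geq J+1-2n/j_1$. So $q\geq\max\{0,\,2j_1-2n/j_1\}$, while $p\leq j_1$.

\item The middle part has $q\geq4p$, because $c_j-c_{j-1}\geq4$.

\item The last part has $q\geq2p$, because
\[
pn\geq u_J-u_{j_2}\geq c_{j_2}+\dots+c_{J-1}\geq p\,(c_{j_2-1}+2p+2).
\]
\end{itemize}

By (\ref{late}), the first and last parts contain at most one diagonal step
each. By (\ref{binom}), each can be chosen in $\sigma^{p+q}e^{O(\sqrt n)}$
ways. For the middle part, give the steps $U$, $R$ and diagonal the
probabilities $\frac17$, $\frac34$ and $\frac3{28}$, which sum to $1$. This
shows that there are at most $7^p(4/3)^q$ choices. That is at most
$\sigma^{p+q}$, since $4/3<\sigma$ and $7(4/3)^4<\sigma^5$.

If $Q$ misses $(j_0,J)$, then $\Pi$ itself has at most one diagonal step and
has $q\geq2p-1$, so (\ref{binom}) applies directly. In either case the sums
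$p+q$ total at most $n$, and the endpoints and cuts have polynomially many
positions. This proves (b).

\subsection{Proof of (c)}

For each $\lambda\geq0$, the first equation of (\ref{saddle}) has a unique
solution $\theta$, continuous in $\lambda$. The difference
$\int s\,\omega-\frac32\theta^2$ is $-\frac18$ at $\lambda=0$. As
$\lambda\to\infty$ we have $\theta\to\frac14$, and the difference tends to
$\frac18$. So (\ref{saddle}) is solvable. With $\mu=3\theta\lambda$, its
solutions are the critical points of the strictly convex function
\[
\Psi(\lambda,\mu)=\int_0^1\ln(1+e^{\lambda s-\mu})\,ds+\frac{\mu^2}{6\lambda},
\]
so there is only one. Integration by parts gives $\Psi=\ln\rho$ there. From
$1+e^y\geq\sigma e^{y/3}$, with equality at only one $y$, we get
$\Psi>\ln\sigma+(\lambda-\mu)^2/(6\lambda)$. Hence $\rho>\sigma$. Since
$\omega$ increases, $\frac32\theta^2>\frac12\theta$. Hence $\theta>\frac13$
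and $\rho<2$.

Put $N=n-2$. Form a random subset of $\{1,\dots,N\}$ by including each $i$
independently with probability $\omega(i/N)$. Let $m$ be its size and $T$ its
sum, and put
\[
X=\frac{m-\theta N}{\sqrt N},\qquad
X'=\frac{T/N-3\theta m+\frac32\theta^2N}{\sqrt N}.
\]
By (\ref{saddle}) and the central limit theorem, $(X,X')$ tends to a centered
normal law with variances $\kappa_0,\kappa_2$ and covariance $\kappa_1$. Call
its density $\varphi$. We need the local form of this fact: each integer value
of $(m,T)$ has probability $N^{-2}(\varphi(X,X')+o(1))$, uniformly.

To prove it, let $|a|,|b|\leq\frac12$, and write $\|\cdot\|$ for the distance
to the nearest integer. The characteristic function of $(m,T)$ at $2\pi(a,b)$
has modulus at most $\exp(-\eta\sum_{i\leq N}\|a+bi\|^2)$, for a constant
$\eta>0$. Put $\beta=\min\{1,N|b|\}$. Some positive integer $h\leq N/2$ has
$\|hb\|\geq\beta/4$. Comparing the terms $i$ and $i+h$ shows that the sum is
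at least a constant times $N\beta^2$. If $|a|\geq2\beta$, every term is at
least $a^2/4$. So the sum is always at least a constant times
$N(a^2+\beta^2)$. Fourier inversion and dominated convergence now give the
local form.

The subsets to be counted are those with
\[
Y=\frac{T-(3m^2+13m)/2+N-2}{N}\geq0,
\]
and
\[
\sqrt N\,X'=Y+\frac32X^2+\frac{13m}{2N}-1+\frac2N .
\]
A given subset has probability $Z^{-1}\exp(\lambda\sqrt NX')$, where
\[
Z=e^{3\lambda\theta^2N/2}\prod_{i=1}^N\bigl(1+e^{\lambda(i/N-3\theta)}\bigr)
\sim\rho^Ne^{\lambda\theta/2}
\]
by the trapezoidal rule. So the count is $Z$ times the expectation of
$\exp(-\lambda\sqrt NX')\mathbf 1_{Y\geq0}$. The values of $X$ have spacing
$N^{-1/2}$ and, for fixed $m$, those of $Y$ have spacing $1/N$. By the local
form, the expectation is a Riemann sum, dominated by a multiple of
$e^{-\lambda Y-3\lambda X^2/2}$. It is asymptotic to
\[
\frac{e^{\lambda(1-13\theta/2)}}{\lambda\sqrt N}
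\int_{-\infty}^{\infty}\varphi(X,0)\,e^{-3\lambda X^2/2}\,dX
=\frac{e^{\lambda(1-13\theta/2)}}{\lambda\sqrt{2\pi N(\kappa_2+3\lambda\Delta)}} .
\]
Multiplying by $Z$ proves (c).

\subsection{Key Inequalities}

We turn to integer vertices. The next three lemmas show that their coordinates
must grow quickly. All implied constants are absolute.

\medskip\noindent\textbf{Lemma Two.} At an integer vertex:
\begin{enumerate}
\item[1.] $d_j\geq1$ for $j\geq2$, and $t_2\leq t_3\leq\dots\leq t_n$.
\item[2.] $d_k\geq\min\{d_j,j/2\}$ for $2\leq j\leq k$. In particular, $d_j$
is nondecreasing on the range $2d_k<j\leq k$.
\item[3.] $d_k>\frac12\sqrt k-1$.
\item[4.] $x_i=O(i^{5/3})$ and $d_i=O(i^{2/3})$ for $i\in Q$.
\end{enumerate}

\noindent\textbf{Proof of Lemma Two.} At any vertex,
\[
x_j=\max\Bigl\{1,\ \max_k\ell_k(j),\ \max_i\Bigl(i-\frac{x_i}{j+1}\Bigr)\Bigr\}.
\]
The last two entries increase strictly with $j$, and $x_j>1$ for $j\geq2$. All
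three entries become convex in $j$ when multiplied by $j+1$. This gives part 1.

By (\ref{cross}), $(j+2)d_{j+1}\geq jd_j$. If $d_{j+1}<d_j$, then
$d_j\geq d_{j+1}+1$, and so $d_{j+1}\geq j/2$. Part 2 follows by induction.

For part 3, put $d=d_k$ and $j=2d$, and suppose that $k\geq(j+2)^2$. Then
$d_{j+1}\leq\dots\leq d_k=d$. If $j\in Q$, then
$x_j\leq\max_l(l+1)(j-l)<k/4$. But
\[
(j+1)(k-x_j)\leq x_k\leq x_j+dk
\]
gives $x_j\geq k/2$. So $j\in L$, and line $j$ passes through a point
$i\geq j$. We cannot have $i<k$, since then $d_{i+1}\geq j+1>d$. Hence
$k\leq i\leq t_{j+1}$, and
\[
(k-j)d_{j+1}<x_k\leq x_i\leq\ell_j(t_{j+1})=(j+1)(j+2)d_{j+1}.
\]
This contradicts $k\geq(j+2)^2$.

By parts 1 and 3, $x_j$ is at least a positive constant times $j^{3/2}$. A
tight pair $(j,i)$ has $x_j<i$, so $j=O(i^{2/3})$. It also has
$x_i\leq(j+1)i$ and $d_i\leq j+1$. This gives part 4. QED.

\medskip Since $d_j\leq\lfloor(j+2)d_{j+1}/j\rfloor$, a bound on one increment
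bounds all the earlier ones. The constant $\gamma$ comes from the rounding in
this inequality.

\medskip\noindent\textbf{Definition.} Given a positive integer $M$, let
$\delta_j=M$ for $j>2M$ and
\[
\delta_j=\lfloor(j+2)\delta_{j+1}/j\rfloor\qquad\text{for }1\leq j\leq2M .
\]
This recurrence then holds for $j>2M$ as well.

\medskip\noindent\textbf{Lemma Three.} $\delta_j=\gamma M+O(1+j-M)$ for
$j\geq M$.

\medskip\noindent\textbf{Proof of Lemma Three.} We may take $M$ large. The
drop $\delta_j-\delta_{j+1}=\lfloor2\delta_{j+1}/j\rfloor$ can only grow as
$j$ decreases. Let $k_r$ be the largest $j$ with a drop of at least $r$. Then
$k_1=2M$ and $\delta_{k_1+1}=k_1/2$. Suppose that $r\leq6$ and
$\delta_{k_r+1}=rk_r/2+O(1)$. The index $k_{r+1}$ is the largest $j\leq k_r$
with
\[
\delta_{k_r+1}+r(k_r-j)\geq(r+1)j/2 .
\]
Hence $k_{r+1}=\frac{3r}{3r+1}k_r+O(1)$ and
$\delta_{k_{r+1}+1}=(r+1)k_{r+1}/2+O(1)$. It follows that
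\[
k_6=2M\cdot\frac34\cdot\frac67\cdot\frac9{10}\cdot\frac{12}{13}\cdot\frac{15}{16}+O(1)
=\frac{729}{728}M+O(1),
\]
and that $k_7<M<k_6$. So the drops for $j\geq M$ are at most $6$, and
\[
\delta_M=3k_6+6(k_6-M)+O(1)=\frac{2193}{728}M+O(1).
\]
QED.

\medskip\noindent\textbf{Lemma Four.} As $k\to\infty$, uniformly over the
integer vertices in all dimensions $n\geq k$,
\[
x_k+2kd_k\geq\Bigl(\frac3{\sqrt\gamma}-o(1)\Bigr)k^{3/2}.
\]

\noindent\textbf{Proof of Lemma Four.} Put $d=d_k$. Since $3/\sqrt\gamma<2$,
we may assume that $d\leq\sqrt k$ and $x_k\leq2k^{3/2}$. Let
$K=\lceil7\sqrt k\rceil$ and $B=k^{9/10}$, and let $M$ be the least index with
$x_M>B$. Then
\begin{equation}\label{Mk}
x_k\geq M(k-B).
\end{equation}
This follows from $x_k\geq\ell_{M-1}(k)$, or from $x_k\geq k$ if $M=1$. Thus
$M\leq3\sqrt k$ for large $k$.

Since $K^{5/3}=o(B)$, Lemma Two shows that no $j\in[M,K]$ lies in $Q$. Every
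such $j$ is therefore in $L$, and its line passes through a point
$i>x_j>B>K$. Take $j=M$. As $d_K\leq d<K/2$, all increments after the $K$th
are at least $d_K$. Hence
\[
d_K(i-K)<x_i=(M+1)(i-x_M)<(M+1)(i-K).
\]
So $d_K\leq M=\delta_K$. In particular $M\to\infty$, by part 3 of Lemma Two.

Downward induction gives $d_j\leq\delta_j$ for $2\leq j\leq K$. For
$M\leq j\leq K$, therefore,
\[
t_j=x_j+jd_j\leq B+(\delta_M+\dots+\delta_j)+j\delta_j .
\]
The right side is $\gamma M^2+o(k)$ at $j=M$. From $j$ to $j+1$ it grows by
$(j+2)\delta_{j+1}-j\delta_j<j$. Consequently
\begin{equation}\label{tj}
t_j\leq\gamma M^2+\frac{j^2-M^2}2+o(k)\leq\frac\gamma9(M+2j)^2+o(k),
\end{equation}
where we used $(M+2j)^2-9M^2\geq4(j^2-M^2)$.

In particular $x_K=O(k)$. Comparing (\ref{Mk}) with $x_k\leq x_K+dk$ gives
$d\geq M-o(\sqrt k)$. Now let $j=\max\{d,M\}$. Line $j$ passes through a point
$i>K$, and $i<k$ would give the impossible $d_{i+1}>d$. Hence
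$k\leq i\leq t_{j+1}$, and (\ref{tj}) yields
$M+2j\geq(3/\sqrt\gamma-o(1))\sqrt k$. Finally, by (\ref{Mk}),
\[
x_k+2kd\geq k(M+2j)-o(k^{3/2}).
\]
QED.

\subsection{Proof of (d)}

Take an integer vertex with $n$ large. We have $J<n$, since $J=n$ would give
the non-integer $x_n=n(n+1)/(n+2)$. Line $J$ passes through point $n$ and line
$J+1$ does not, so $n<t_{J+1}$. Lemma Two, applied to $J+1\in Q$, gives
$t_{J+1}=O(J^{5/3})$ and $d_{J+1}=O(J^{2/3})$. Thus $J$ is large, and $D=d_J$
satisfies
\[
D\leq d_{J+1}<J/2,\qquad JD<t_J\leq n .
\]

We claim that $D\leq(1+o(1))\Omega$. We may assume that $k=D-1$ is large. A
line $j$ through point $J+1$ has $j+1\geq d_{J+1}\geq D$, so
$t_k\leq t_j\leq J+1$. Therefore
\[
n\geq x_J+JD\geq\ell_k(J)+J(k+1)=(k+1)(2J-x_k)\geq(k+1)(x_k+2kd_k-2).
\]
Lemma Four gives $n\geq(3/\sqrt\gamma-o(1))k^{5/2}$, which is the claim.

The vertex is determined by $x_1,d_2,\dots,d_J$, because
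$x_i=\max_{j\leq J}\ell_j(i)$ for $i>J$. These numbers are all at most $n$.
Fix $J$ and $D$, put $j^*=\Omega/\ln n$, and consider three ranges.

\begin{itemize}
\item The entries with $j\leq j^*$ can be chosen in at most
$n^{j^*}=e^{\Omega}$ ways.

\item For $j^*<j\leq2D$, the numbers $j(j+1)d_j$ are nondecreasing. They are
$O(\Omega^3)$, since $d_{2D+1}\leq D$. The integers
$\lfloor j(j+1)d_j/(j^*)^2\rfloor$ determine the $d_j$, and they form a
nondecreasing sequence of $O(\Omega)$ terms of size $O(\Omega\ln^2n)$. This
leaves $e^{O(\Omega\ln\ln n)}$ choices.

\item For $2D<j\leq J$, the $d_j$ are nondecreasing and at most $D$. This
leaves at most $\binom JD\leq(en/D^2)^D$ choices.
\end{itemize}

The last bound increases with $D$ for $D\leq\sqrt{n/e}$. By the claim, it is
at most $\exp((\frac15+o(1))\,\Omega\ln n)$. Summing over $J$ and $D$ proves
(d).

\subsection{Proof of (e)}

We follow $\alpha$ for $m$ steps, then use the increments $\delta_j$, and then
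raise later stretches of the sequence independently of one another.

Lemma Two applies to $\alpha$, for which $Q=\{2,\dots,n\}$. Hence
$a_m=O(m^{5/3})$ and $a_m-a_{m-1}=O(m^{2/3})$. Let $m$ be large, and form the
$\delta_j$ with $M=m-\lceil m^{5/6}\rceil$. Put $z_j=a_j$ for $j\leq m$ and
$z_j=z_{j-1}+\delta_j$ for $j>m$. By (\ref{cross}), the sequence $(j+1)z_j$ is
convex. Set
\[
B=\lceil m^{19/10}\rceil,\qquad D=z_{m+1}+(m+1)\delta_{m+1}=(\gamma+o(1))m^2 .
\]
Since $z_i\leq Mi+O(m^2)$ and $\frac56+\frac{19}{10}>\frac83$,
\begin{equation}\label{zi}
z_i<(m+1)(i-a_m)\qquad\text{for }i\geq B-1 .
\end{equation}

Choose any $h_j\in\{0,1,\dots,m\}$ for $B<j<D-1$, and let $h_j=0$ otherwise.
Define an infinite integer sequence by
\[
x_1=1,\qquad x_i=\max\Bigl\{z_i,\ \max_{j<i}\,\bigl(\ell_j(i)+h_j\bigr)\Bigr\}.
\]
Because $x_j\geq2(j-1)$, we have $\ell_j(i)+h_j\leq0$ for $j\geq i$. So the
inner maximum may be taken over all $j$. It follows that $x_i\geq F(i)$, where
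$F$ is now the envelope of all the lines, and that $(i+1)x_i$ is convex. Thus
the $t_j$ are nondecreasing, and $F=\ell_j$ on $[t_j,t_{j+1}]$. Also $x_i=z_i$
for $i\leq m+1$, so $t_m<B-1$ and $t_{m+1}=D$.

Suppose first that every $h_j$ is zero. By (\ref{zi}), $x_i=\ell_m(i)$ for
$B-1\leq i\leq D$. Hence
\begin{equation}\label{spacing}
t_j=(m+1)(2j-a_m)\qquad\text{for }B\leq j\leq D .
\end{equation}
These numbers are spaced $2m+2$ apart, and $t_B>D$. For $B<j<D-1$, line $j$
therefore lies more than $m$ below line $j-1$ at every $i\leq t_B$. It lies
more than $m$ below line $j+1$ at every $i\geq t_D$.

By induction on $i$, the terms $x_i$ with $i\leq t_B$ do not depend on the
$h_j$. So the preceding paragraph holds for every choice of the $h_j$. With
(\ref{zi}), it shows that $x_i=F(i)$ for all $i\geq2$ outside the set
\[
\mathcal Z=(m,B)\cup(t_B,t_D).
\]
If $m<i<B$, then $D\leq t_i\leq t_B$. If $t_B<i<t_D$, then $t_i\geq t_D$. In
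both cases $t_i\notin\mathcal Z$. So for every $i\in\mathcal Z$, lines $i-1$
and $i$ both pass through point $t_i$.

Put $I=t_D=(2+o(1))mD$. Point $I$ lies on line $D$, so $x_I=D(D+1)(m+1)$ and
$d_I\leq D+1$. Thus, uniformly in the $h_j$,
\[
t_I\leq(3+o(1))mD^2=(3\gamma^2+o(1))m^5 .
\]
Given a large $n$, we can therefore choose $m\sim(n/(3\gamma^2))^{1/5}$ so
that $t_I\leq n$ always. Then $D\sim\Omega$.

The first $n$ terms form a point of $P$. It is a vertex, because the
constraints that hold with equality determine the coordinates in turn. First,
$x_1=1$. If $i\geq2$ and $i\notin\mathcal Z$, then $x_i=\ell_j(i)$ for some
$j<i$. If $i\in\mathcal Z$, then the tight pairs $(i-1,t_i)$ and $(i,t_i)$ fix
$u_i-u_{i-1}$.

Different choices of the $h_j$ give different vertices. Indeed, let $B<j<D-1$
and $i=t_j+m+1$. By (\ref{spacing}), line $j$ is higher than every other line
at $i$ by at least $m+1$, so $x_i=\ell_j(i)+h_j$. Hence
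$W_n\geq(m+1)^{D-B-2}$, which proves (e).

\subsection{Proof of (iii)}

Consider the words $w$ of length $n-1$ such that, in every prefix, the numbers
of letters $U$ and $R$ differ by at most $n^{2/3}$. By Kolmogorov's
inequality, there are $(1-o(1))2^{n-1}$ of them. For the type I solution of
such a word,
\[
J=\frac n2+O(n^{2/3}),\qquad t_j=\frac n2+j+O(n^{2/3})\quad(2\leq j\leq J),
\]
and $\operatorname{inv}(w)=\sum_{j=2}^J(t_j-J)\sim n^2/8$. By (\ref{inv}),
$x_J\sim3n/4$ and $x_1\sim n/8$. The proof of (a) shows that these words give
distinct vertices. By (i), they give all but $o(V_n)$ vertices.

Summing the $t_j$ gives $x_j=(n+j)/2+O(n^{2/3})$ for $n^{2/3}\leq j\leq J$.
The coordinates increase, so all are at least $x_1$. For $i>J$ we have
$d_i=i-J+O(n^{2/3})$, so $x_i\geq n^{3/2}/3$ once $i\geq J+n^{3/4}$. The
indices outside $[n^{2/3},J]$ thus contribute $O(n^{-1/4})$ to $f$, and
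\[
f(\xi)=\int_0^{1/2}\frac{2\,ds}{1+s}+o(1)=\ln\frac94+o(1).
\]

\section{Closing Words}

Earlier work on these inequalities concerns the maximum of $f$. For integer
sequences, Levine and O'Sullivan \cite{LOS} identified the first three terms
of a sequence with large reciprocal sum, and Chen \cite{Chen} identified the
first sixteen. Finch \cite{Finch} reports that listing the vertices confirmed
his conjecture only in low dimensions. Part (i) shows how fast that list
grows. We know of no earlier estimate of $V_n$ or $W_n$.

The closest counting result is for the unweighted inequalities
$x_i+x_j\geq d(i,j)$, where $d$ is a metric. Herrmann and Joswig \cite{HJ}
show that these polyhedra have at most $2^{n-1}$ vertices, and the thrackle
triangulation of De Loera, Sturmfels and Thomas \cite{DST} attains the bound.
Our type I paths are analogous to its cells. That bound does not apply to $P$,
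since no rescaling of the coordinates removes the weights $j+1$.

Three of our tools are borrowed. The chain property of tight pairs is the Monge
exchange argument for transportation problems \cite{Hoffman}. Tilting followed
by a local limit theorem, as in (c), was used by Melczer, Panova and Pemantle
\cite{MPP} to count partitions inside a rectangle. The division of a rounding
recurrence into phases, as in Lemma Three, follows work of Erd\H{o}s and
Jabotinsky \cite{EJ} and of Broline and Loeb \cite{BL} on a related sieve.

Although almost every vertex is a poor competitor, $\alpha$ has many close
rivals. The integer vertices built in (e) agree with $\alpha$ in their first
$m$ coordinates. By part 3 of Lemma Two, they all satisfy
$|f(\xi)-f(\alpha)|=O(n^{-1/10})$.

Part (i) gives $V_n<2^{n-1}$ for all large $n$. Is $V_n\leq2^{n-1}$ for every
$n$? And how many of the vertices are local maxima of $f$?

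\end{document}
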